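\documentclass[11pt,a4paper]{article}
\usepackage[margin=26mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ball}{\operatorname{Ball}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\price}{\operatorname{price}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}

\begin{document}

\title{Paying for Interference Once:\\Near-Additive Scheduling in Radio Multicasting}
\author{Claude}
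\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $k$ participants, at pairwise distance at most $d$, that must exchange their messages in a synchronous undirected radio network with $n$ vertices and no collision detection. Packet size and local computation are unrestricted, and every vertex may transmit from the first slot. Xin showed that a distance-two coloring with $C$ colors solves this task in $(C-1)d+1$ slots with at most $nk$ transmissions. Using the same coloring and the vertex identifiers, we solve it deterministically in $(1+\eps)d+C\polylog n$ slots for every fixed $\eps>0$. The vertices know neither the topology nor any of $n$, $k$, and $d$. If they know a polynomial upper bound on $n$, polylogarithmically many transmissions per vertex suffice as well. The coefficient of $d$ cannot be smaller than one, and some trees require an additive term $\Omega(C\log n/\log C)$. For known topology, unknown participants, and maximum degree $\Delta$, we obtain $(1+\eps)d+\min\{k,\Delta\}\polylog n$ slots. This removes the factor $\log^2n$ from the distance term of the earlier deterministic bound, at the cost of a larger additive term. The main tool is a system of shortest paths that meets each neighborhood only polylogarithmically often and from which nearly shortest routes can be assembled using polylogarithmically many pieces.
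\end{abstract}

\section{Introduction}
Multipoint-to-multipoint (M2M) multicasting asks $k$ vertices of an $n$-vertex radio network to learn one another's messages. These participants do not know where the others are, and the remaining vertices serve as relays. If the largest distance between two participants is $d$, then $d$ slots are necessary. We ask how much collisions must add to this number.

Xin~\cite{Xin26} studies the problem when every vertex is given its color in a distance-two coloring with $C$ colors. Letting the colors transmit in turn gives completion within $(C-1)d+1$ slots and at most $nk$ transmissions~\cite[Theorem~3.2]{Xin26}. The slot bound is exact for that protocol, since a message may wait almost a whole cycle at every relay.

We show that this wait can be avoided at nearly every relay. The vertices use the coloring to explore their surroundings and to agree on paths along which messages advance by almost one edge per slot. A message waits for a long time only when it changes paths. The number of colors then enters the completion time additively, and the coefficient of $d$ falls from $C-1$ to $1+\eps$.

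\subsection{Multicasting and gossiping}
G\k{a}sieniec, Kranakis, Pelc and Xin~\cite{GKPX06} solve M2M deterministically in $O(d\log^2n+k\polylog n)$ slots when the topology is known. Xin, Manne, Zhang and Wang~\cite{XMZW12} obtain $O(d\log^2n+k\log^3n/\log k)$ slots. Chlebus, Kowalski and Radzik~\cite{CKR09} give a randomized $O((d+k+\log^2n)\log k)$ bound when the topology, $k$, and $d$ are known. Xin's color protocol gives $\Delta^2d+1$ slots for known topology and maximum degree $\Delta$. On general graphs, each of these bounds multiplies $d$ by an unbounded factor.

Additive bounds are known in terms of the diameter $D$ of the whole network. With known topology, broadcasting takes $O(D+\log^2n)$ slots~\cite{KP07} and gossiping takes $O(D+\Delta\log n)$ slots~\cite{GPX07}. These schedules are built around one root, and they give no comparable guarantee when $d$ is much smaller than $D$.

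\subsection{Clustering and simulation}
Haeupler and Wajc~\cite{HW16} speed up randomized broadcasting in unknown networks by first building clusters with fast internal schedules. Czumaj and Davies~\cite{CD21} refine this method to $O(D\log n/\log D+\polylog n)$ slots. Their task has one message, and their bound has no degree term. We follow them in spending an initial period on local structure, but our structure must carry all messages in all directions with almost no detour.

Censor-Hillel, Haeupler, Kelner and Maymounkov~\cite{CHKM12} use spanners to simulate local algorithms in the gossip model, which has no collisions. We borrow their idea of running a slow simulation in order to construct a faster one. Our vertices coordinate through the network decomposition of Rozho\v{n} and Ghaffari~\cite{RG20}, combined with shifted boundaries in the style of Baker~\cite{Baker94}.

\subsection{Spanners, hopsets, and packet scheduling}
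Our paths are related to the near-additive spanners of Elkin and Peleg~\cite{EP04} and Thorup and Zwick~\cite{TZ06}. Those works introduced the principle of joining nearby centers at scales where balls grow slowly. They bound the total size of the structure, whereas a radio schedule needs a bound at every vertex. The closest earlier structural result is due to Ashvinkumar, Bernstein, Deng, Gao and Wein~\cite{ABDGW24}. They construct approximate hopsets in which both the number of hops and the number of shortcuts passing a vertex are $n^{o(1)}$, and they ask whether both can be polylogarithmic for constant accuracy. Theorem~\ref{thm:tracks} gives polylogarithmic bounds for the unweighted, single-scale variant needed here.

Several other ingredients adapt familiar methods. The grades in Lemma~\ref{lem:funnel} play the role of the tree ranks in~\cite{GPX07}. Lemma~\ref{lem:plan} ends by solving a priority covering problem of the kind studied in~\cite{CGK10}, and exponentially growing weights are standard in online routing~\cite{AAFPW97}. The timetable uses random delays as in Leighton, Maggs and Rao~\cite{LMR94} and small conflict components as in Beck~\cite{Beck91}.

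\subsection{Contributions and organization}
For $0<\eps\le1$ and a sufficiently large absolute constant $c_0$, put
\[
 \beta_\eps(n)=\left(\frac{2\log n}{\eps}\right)^{c_0\log(2/\eps)}.
\]
This is polylogarithmic in $n$ for fixed $\eps$. Our main result, Theorem~\ref{thm:main}, uses only identifiers, colors, and $C$. It delivers the message of each participant $s$ to each vertex $v$ within $(1+\eps)\dist(s,v)+C\beta_\eps(n)$ slots. Proposition~\ref{prop:lower} shows that the additive term is optimal in the worst case up to a polylogarithmic factor when $\eps$ is fixed. Table~\ref{tab:bounds} lists the corresponding results for other inputs.

We have not optimized $c_0$, and it is large. Xin's protocol remains faster for small $d$ and uses fewer transmissions for small $k$. Our transmission bound needs an upper bound on $n$, and our packets carry descriptions of parts of the graph.

Section~\ref{sec:tracks} constructs the paths, and Section~\ref{sec:timetable} schedules them. Section~\ref{sec:color} obtains the schedules from a coloring and proves the main theorem. Section~\ref{sec:other} treats known topology and degree bounds.

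\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.15}
\caption{Slot bounds for M2M, with $\beta=\beta_\eps(n)$ and a known degree bound $\Delta_0\ge\Delta$. Earlier bounds without a citation are from~\cite{Xin26}. The last row permits failure probability $\eta$; its earlier protocol needs neither $n$ nor $\eta$.}\label{tab:bounds}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.28\linewidth}>{\raggedright\arraybackslash}p{.34\linewidth}>{\raggedright\arraybackslash}p{.32\linewidth}@{}}
\toprule
Input & Earlier bound & Bound proved here\\\midrule
Distance-two coloring & $(C-1)d+1$ & $(1+\eps)d+C\beta$\\
The coloring and $n$ & As above, $nk$ transmissions & As above, $n\beta$ transmissions\\
Topology & $\Delta^2d+1$, and\newline $O(d\log^2n+k\log^3n/\log k)$~\cite{XMZW12} & $(1+\eps)d+\min\{k,\Delta\}\beta$\\
$n$ and $\Delta_0$ & $O(d\min\{n,\Delta_0^2\log n\})$ & $(1+\eps)d+\Delta_0^2\beta$\\
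$n$, $\Delta_0$, $\eta$, and random coins & $O(\Delta_0(d+\log(k/\eta)))$ & $(1+\eps)d+\Delta_0\beta\log(2/\eta)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Model and definitions}\label{sec:model}
We use the model of~\cite{Xin26}. The network is a connected undirected graph $G=(V,E)$ on $n\ge2$ vertices, with distinct identifiers in $[n]$. The closed neighborhood of $v$ is $N[v]$, and $\Ball(v,x)$ is the set of vertices within distance $x$ of $v$. The power $G^x$ joins distinct vertices at distance at most $x$. A distance-two coloring is a proper coloring of $G^2$. We write $\log$ for the binary logarithm.

Time consists of slots numbered from a common start. In each slot a vertex transmits or listens, and a listener obtains a packet if and only if exactly one of its neighbors transmits. Collisions cannot be distinguished from silence. Each of $k\ge2$ participants begins with one record, and records move only by being copied into packets. The \emph{aggregate} of a vertex is the set of records it holds. A packet may contain any number of records and arbitrary control data, and local computation is free. M2M is complete when all participants hold all records. Completion does not require halting.

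\begin{definition}
An \emph{exchange} of length $M$ is an $M$-slot protocol after which each vertex holds every record that one of its neighbors held at the start. A \emph{fixed exchange} is a sequence of sets $F_1,\ldots,F_M\subseteq V$ such that, for every oriented edge $uv$, some $i$ satisfies $F_i\cap N[v]=\{u\}$. In its $i$th slot, the members of $F_i$ transmit their aggregates.
\end{definition}

The color classes of a distance-two coloring form a fixed exchange, as do the singletons listed by identifier. Either sequence can be lengthened by adding empty sets. A fixed exchange carries control data in the same way as records.

Throughout, $\delta=\eps/10$, and the integer $\nu\ge2$ is an upper bound on the number of vertices. Define
\[
 R=\floor{\log(2\nu)},\qquad K=2\ceil{128/\delta},\qquad
 h=32\ceil{\ln\bigl(2K(R+1)^2\bigr)},\qquad B=K^{2h}.
\]
Since $K^h\ge16h$ and $K^h\ge e^h\ge(R+1)^2$, we have
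\begin{equation}\label{eq:B}
 B\ge\max\{16h(R+1)^2,\ 5/\delta,\ 2^{20}\}.
\end{equation}
Also $\log B=O(\log K\cdot\log(KR))$. Hence, when $\nu\le n^2$, any fixed power of $B$ is at most $\beta_\eps(n)$ for a suitable $c_0$. All implicit constants below are absolute.

\section{Tracks with bounded load}\label{sec:tracks}
This section concerns graphs only. Fix a connected graph $H$ with at most $\nu$ vertices. Distances and neighborhoods are taken in $H$.

\begin{definition}
A \emph{track system} is a finite list of shortest paths, called \emph{tracks}. Its \emph{load} is the largest number of tracks meeting one closed neighborhood. A \emph{route} is a walk divided into \emph{pieces}, each of which is either a single edge of $H$ or a subpath of a track, traversed in either direction.
\end{definition}

Routes toward one prescribed set are easy to provide. Paths that come close to one another can be merged.

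\begin{lemma}\label{lem:funnel}
For every nonempty $Z\subseteq V(H)$ there is a track system of load at most $3R$ in which every vertex $v$ has a route to $Z$ of length at most $\dist(v,Z)+2R$ with at most $4R$ pieces.
\end{lemma}
\begin{proof}
Layer $i$ consists of the vertices at distance $i$ from $Z$. Place a token of grade zero on every vertex, and treat the layers $i\ge1$ in decreasing order. While two tokens in layer $i$ have equal grade and are at distance at most two, move one to the other along at most two edges and replace them by one token of the next grade. Then let each token in the layer depart along an edge to layer $i-1$.

A token of grade $g$ contains $2^g$ original tokens, so at most $R$ grades occur. The vertices from which one token departs form a path through consecutive layers, which is a shortest path. Take these paths as the tracks. A closed neighborhood meets at most three layers, and at most one token of each grade departs from it in each layer. The load is therefore at most $3R$.

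Follow the original token of $v$ to $Z$. Each grade contributes at most one track, one further edge, and one merging move of at most two edges. All edges outside the merging moves descend by one layer. This gives both bounds on the route.
\end{proof}

\subsection{Choosing the detours}
To connect all nearby pairs, we will replace stretches of a shortest path by routes built earlier. Each replacement costs a detour. The next lemma selects the stretches so that the detours are short in total. Its ranks and thresholds will be interpreted in Section~\ref{sec:build}.

Let $\mathcal T$ be the complete ordered $K$-ary tree of height $2h$. Its $B$ leaves form level zero. Suppose that each node $W$ has a \emph{rank} $\rho(W)\in\{0,\ldots,R\}$ and that no child has larger rank than its parent.

An \emph{offer} consists of a node $W$ on some level $j+1$, a nonempty run of consecutive children of $W$, and an integer $m\ge0$ not exceeding the ranks of the first and last child in the run. Its \emph{span} is the set of leaves descending from the run. Its \emph{price} is $32K^j$, and its \emph{threshold} is
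\[
 \theta=2m-\rho(W).
\]
The offer \emph{covers} the leaves in its span whose rank is at most $\theta$. A \emph{plan} is a set of offers with distinct spans, any two nested or disjoint, such that every leaf lies in a span and is covered by the offer with the smallest span containing it.

\begin{lemma}\label{lem:plan}
Every such assignment of ranks admits a plan of total price at most $\delta B$.
\end{lemma}
\begin{proof}
We collect offers that cover every leaf $q=h/4$ times and then extract $q$ disjoint plans.

\emph{Upper levels.} Let $W$ lie on one of the levels $h+1,\ldots,2h$. Call $K/2$ children of largest rank \emph{high} and the others \emph{low}. Collect the offer whose run extends from the first to the last high child, with $m$ equal to the least rank of a high child. Every low child then has rank at most $m$. A node $X$ on level $h$ is \emph{good} if at least $q$ of these offers span its leaves and have threshold at least $\rho(X)$.

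Descend from the root by choosing children uniformly and independently. Write $W_1,\ldots,W_{h+1}=X$ for the nodes visited. By Hoeffding's inequality, fewer than $3h/8$ steps enter high children with probability at most $e^{-h/32}$.

Fix $\sigma\in\{0,\ldots,R\}$, and call step $i$ \emph{$\sigma$-critical} if the offer at $W_i$ has threshold below $\sigma$. Let $c_i$ count the $\sigma$-critical steps before step $i$, and put $y_i=\max\{0,\rho(W_i)-\sigma+1\}$. The sequence $y_i$ never increases. At a $\sigma$-critical step, $2m-\rho(W_i)\le\sigma-1$, that is,
\[
 2(m-\sigma+1)\le\rho(W_i)-\sigma+1.
\]
Entering a low child at such a step gives $y_{i+1}\le y_i/2$, and this happens with probability $1/2$. Thus $y_i(4/3)^{c_i}$ is a nonnegative supermartingale with initial value at most $R+1$. Since $\rho(X)=\sigma$ implies $y_{h+1}=1$, Markov's inequality gives
\[
 \Pr[\rho(X)=\sigma\text{ and }c_{h+1}\ge h/8]\le(R+1)(3/4)^{h/8}\le(R+1)e^{-h/32}.
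\]
If at least $3h/8$ steps enter high children and fewer than $h/8$ steps are $\rho(X)$-critical, then $X$ is good. Summing over $\sigma$, the fraction of level-$h$ nodes that are not good is at most $2(R+1)^2e^{-h/32}\le1/K$. Every leaf below a good node is covered $q$ times.

\emph{Lower levels.} For each proper descendant $Y$ of a level-$h$ node that is not good, collect the offer whose run is $Y$ alone, with $m=\rho(Y)$. Consider a leaf $x$ below such a level-$h$ node, and let $\rho(x)+u_j$ be the rank of its ancestor on level $j$. For $0\le j<h$, the offer of that ancestor fails to cover $x$ only if $u_{j+1}>2u_j$, which means $u_{j+1}+1\ge2(u_j+1)$. Since $0=u_0\le u_1\le\cdots\le u_h\le R$, this occurs at most $\log(R+1)\le h/2$ times. Hence $x$ is also covered $q$ times.

The collected spans are distinct, and any two are nested or disjoint. Each of the $2h$ levels contributes price at most $32B/K$, so the total price is at most $64hB/K$.

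\emph{Splitting the collection.} Start with $q$ empty classes and process the offers in order of decreasing span size. The \emph{height} of a class at a leaf is the threshold of the latest offer in that class whose span contains the leaf, or $-\infty$ if there is none. When an offer is processed, every earlier span that meets its span contains it. Each class therefore has constant height on that span. Add the offer to a class of least height if its threshold exceeds that height, and discard it otherwise.

By induction, the $q$ heights at a leaf are the $q$ largest thresholds of the processed offers spanning it, padded with $-\infty$. At the end they are all at least the rank of the leaf. Each class is therefore a plan, and the cheapest costs at most $64hB/(Kq)=256B/K\le\delta B$.
\end{proof}

\subsection{Building the tracks}\label{sec:build}
We now derive ranks from vertex weights. Laying a track raises the weight near it. Heavily used regions thus acquire high rank, and few distinct routes need to be built through regions of high rank. We show that the total weight at most doubles, which in turn bounds the load.

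\begin{theorem}\label{thm:tracks}
Let $r=B\ell$ for an integer $\ell\ge2R$. There is a track system in $H$ of load at most $B^6$ in which any two vertices at distance at most $r$ are joined by a route of length at most $(1+\delta)r$ with at most $B^2$ pieces.
\end{theorem}
\begin{proof}
For each pair at distance at most $r$, take a shortest path and repeat its last vertex to obtain a sequence $p_0,\ldots,p_r$. We call this sequence a \emph{request}. Give it a copy of $\mathcal T$ whose $i$th leaf represents $p_{(i-1)\ell},\ldots,p_{i\ell}$. A node on level $j$ then represents a stretch of $\ell_j=K^j\ell$ steps, whose first vertex is its \emph{anchor}. The span of an offer likewise represents a stretch with two end vertices.

\emph{Ranks.} Suppose that the vertices have weights $w(v)\ge1$ with total at most $2\nu$. Put
\[
 \rho_j(v)=\floor{\log w(\Ball(v,3\ell_j))}\in\{0,\ldots,R\},
\]
and give a level-$j$ node with anchor $v$ the rank $\rho_j(v)$. The ball of a child lies in the ball of its parent, because $(K+2)\ell_j\le3\ell_{j+1}$. Lemma~\ref{lem:plan} therefore applies to every request.

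\emph{Keys.} For $0\le j<2h$ and $0\le m\le R$, choose a maximal set $Z_{j,m}$ of vertices with $\rho_j\ge m$ and pairwise distances greater than $6\ell_j$. Apply Lemma~\ref{lem:funnel} to each nonempty $Z_{j,m}$.

Consider an offer with node $W$ on level $j+1$ and parameter $m$. Each of its ends is within $\ell_j$ of the anchor of a child of rank at least $m$, and hence within $7\ell_j$ of $Z_{j,m}$. Its first and last ends thus have \emph{access routes}, of length at most $8\ell_j$ and with at most $4R$ pieces, to vertices $z$ and $z'$ of $Z_{j,m}$. The \emph{key} of the offer is $(j,m,\rho(W),z,z')$. It determines the price and the threshold.

We count the keys, over all requests, that begin with a given triple $(j,m,\rho)$. The balls of radius $3\ell_j$ around the vertices of $Z_{j,m}$ are disjoint and have weight at least $2^m$. There are thus at most $2\nu2^{-m}$ choices for $z$. Given $z$, fix one offer whose key begins with $(j,m,\rho,z)$, and let $v$ be the anchor of its node. Then $\dist(v,z)\le(K+8)\ell_j$, and every $z'$ completing the key satisfies $\dist(z,z')\le(K+16)\ell_j$. The ball around $z'$ consequently lies within distance $(2K+27)\ell_j\le3\ell_{j+1}$ of $v$. Since $w(\Ball(v,3\ell_{j+1}))<2^{\rho+1}$, there are at most $2^{\rho+1-m}$ choices for $z'$. The triple therefore begins at most $4\nu2^{\rho-2m}=4\nu2^{-\theta}$ keys. By~\eqref{eq:B},
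\begin{equation}\label{eq:keys}
 \sum_{\text{keys}}2^{\theta}\le2h(R+1)^2\cdot4\nu\le B\nu/2.
\end{equation}

\emph{Construction.} Start with $w\equiv1$ and work in passes. Tracks are never removed. At the start of a pass, use the current weights to fix the ranks, the sets $Z_{j,m}$, the access routes, and the keys for that pass. Add the tracks supplied by Lemma~\ref{lem:funnel}, and choose a plan of price at most $\delta B$ for each unserved request. For an offer $I$ in a plan, let $\val(I)$ be the size of its span plus the prices of all offers of the plan within that span, including $I$. This is a positive integer at most $2B$. Each pass begins with an empty table, indexed by pairs consisting of a key and a value.

Examine the unserved requests one at a time. If the current weights give some leaf of the request a larger rank than it had at the start of the pass, postpone the request to the next pass. Otherwise serve the maximal offers of its plan and concatenate their routes. An offer $I$ is served as follows.
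\begin{enumerate}
\item Suppose that the table has a route for its key and value, stored by an offer $I'$. Use access routes to go from the first end of $I$ through $z$ to the first end of $I'$. Follow the stored route, and then go through $z'$ to the last end of $I$.
\item Otherwise, recursively serve the maximal offers of the plan strictly inside $I$. \emph{Lay} every leaf of the span of $I$ outside their spans: add its path as a track and add $2^\sigma B^{-5}$ to the weight of its anchor, where $\sigma$ is its rank for this pass. Concatenate these routes and tracks, and store the result under the key and value of $I$.
\end{enumerate}

\emph{Routes.} Say that a route \emph{costs at most $x$} if it has length at most $\ell x$ and at most $4Rx$ pieces. By induction on the order in which calls finish, the route stored by $I$ costs at most $\val(I)-\price(I)$, and the route returned for $I$ costs at most $\val(I)$. Indeed, a laid leaf costs at most one, and the four access routes in the first case together cost at most $32K^j=\price(I)$. The route of a served request therefore costs at most $(1+\delta)B$. It has length at most $(1+\delta)r$ and at most $8RB\le B^2$ pieces.

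\emph{Weight and termination.} Consider a pass that starts with total weight at most $2\nu$. Values strictly decrease along the recursion, so the second case occurs at most once for each key and value. Each occurrence itself lays at most $B$ leaves. Their ranks are at most the threshold of the key, by the definition of a plan. By~\eqref{eq:keys}, the pass adds weight at most
\[
 2B\cdot B\cdot B^{-5}\cdot B\nu/2=\nu/B^2.
\]
Inductively, the total weight stays at most $2\nu$ throughout the first $B^2$ passes. During those passes, the sum of the leaf ranks of a request lies in $[0,BR]$ and never decreases. It increases in every pass that postpones the request. Since $BR<B^2$, all requests are served within $B^2$ passes.

\emph{Load.} The applications of Lemma~\ref{lem:funnel} contribute load at most $B^2\cdot2h(R+1)\cdot3R\le B^3$. Now fix a vertex $v$ and a rank $\sigma$. The anchors of leaves whose paths meet $N[v]$ are pairwise within distance $2\ell+2\le3\ell$. Once $2B^5$ such leaves have been laid with rank $\sigma$, the ball of every such leaf has weight at least $2^{\sigma+1}$. No request examined afterwards can lay one with rank $\sigma$, because it would be postponed. The request in progress lays at most $B$ more. The total load is thus at most $B^3+(R+1)(2B^5+B)\le B^6$.
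\end{proof}

\section{Timetables for the tracks}\label{sec:timetable}
Sharing the slots equally among neighboring tracks would multiply the travel time by the load. We instead let departures be infrequent and keep a record moving once it has departed. Put $b=B^5$. We first show that a few paths of at most $b$ edges can be used together with little delay.

\begin{lemma}\label{lem:few}
For any collection of at most $B$ directed shortest paths, each with at most $b$ edges, there is a schedule of $b+4B^4$ slots in which only their vertices transmit and the edges of each path carry successful transmissions in order.
\end{lemma}
\begin{proof}
Call a directed edge of one of the paths a \emph{move}. Two moves of different paths \emph{clash} if the sender of one lies in the closed neighborhood of the receiver of the other. A closed neighborhood contains at most three vertices of a shortest path. A move therefore clashes with at most six moves of any other path, and there are at most $3B^2b$ clashing pairs.

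Give each path an independent uniform offset in $\{0,\ldots,B^4-1\}$, and place its $i$th move at time $i$ plus that offset. A clashing pair is simultaneous with probability at most $B^{-4}$. Some choice of offsets thus leaves at most $3B^3$ times with a clash. Replace each such time by $B$ slots in which its moves are made one at a time. Every other time takes one slot. All moves succeed, and at most $b+B^4+3B^4$ slots are used.
\end{proof}

A \emph{frame} consists of $b+5B^4\le(1+\delta)b$ slots. Its last slot is \emph{reserved}, and the others are \emph{open}. Given an exchange of length $M$, a \emph{phase of radius $r$} consists of
\[
 f=\ceil{(1+\delta)r/b}+128MB^{14}
\]
frames, whose reserved slots run the exchange repeatedly from its beginning. A \emph{timetable} specifies which vertices transmit their aggregates in each open slot. A phase has at least $M$ slots, and at most
\begin{equation}\label{eq:phase}
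 (1+\delta)bf\le(1+\delta)^2r+MB^{20}.
\end{equation}

\begin{theorem}\label{thm:phase}
Let $H$ be a connected induced subgraph of $G$ with at most $\nu$ vertices. Let $1\le M\le2\nu$, and let $r\le MB^{21}$ be a positive multiple of $B^2$. There is a timetable on $V(H)$, computable from $H,r,M,\nu,\delta$, with the following property. If no vertex outside $H$ with a neighbor in $H$ transmits in an open slot, then one phase carries every record held by $u\in V(H)$ to every $v$ with $\dist_H(u,v)\le r$. The phase starts at most $B^{17}$ exchanges, and each vertex transmits in at most $B^{17}$ open slots.
\end{theorem}
\begin{proof}
\emph{Blocks.} Apply Theorem~\ref{thm:tracks} with $\ell=r/B$, and take both orientations of every track. Cut each directed track into consecutive \emph{blocks} of $b$ edges, the last possibly shorter. There are at most $2\nu B^6$ blocks. Two blocks \emph{conflict} if they contain equal or adjacent vertices. A closed neighborhood meets at most two blocks of one directed track. Hence a block conflicts with at most $4B^6(b+1)\le8B^{11}$ others.

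\emph{Departures.} Put $J=64MB^{12}$ and $p=B/J$. For every directed track and every integer $s$, select $s$ independently with probability $p$. The $i$th block of the track is \emph{active} in frame $t$ if $t-i$ is selected. Different blocks are active independently in one frame, and one block is active independently in different frames.

For a block and a frame $t\le f$, consider three bad events.
\begin{enumerate}
\item The block lies in a set of $B$ blocks that are active in frame $t$ and connected under conflict. Such a set is spanned by one of at most $4^B$ ordered rooted trees. The probability is therefore at most $(4\cdot8B^{11}p)^B\le2^{-B}$.
\item The block is active in none of the frames $t,\ldots,t+J-1$. The probability is at most $e^{-B}$.
\item The block is active in at least $6B$ of those frames. The probability is at most $\binom{J}{6B}p^{6B}\le(e/6)^{6B}\le2^{-B}$.
\end{enumerate}
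Since $f\le2MB^{16}\le4\nu B^{16}$, all these probabilities sum to at most $24\nu^2B^{22}2^{-B}$. This is less than one by~\eqref{eq:B} and $\log\nu\le R$. Fix a selection with no bad event.

In every frame, apply Lemma~\ref{lem:few} to each conflict component of the active blocks. Different components contain no equal or adjacent vertices, so their schedules can run together in the open slots. Only finitely many choices affect this construction, and taking the first valid choice at each step makes it computable.

\emph{Delivery.} Follow a route from Theorem~\ref{thm:tracks}. A track piece with $x$ edges uses at most $x/b+2$ consecutive blocks. The first becomes active within $J$ frames, and the others are active in the immediately following frames. The piece is therefore crossed within $x/b+2J$ frames. A single edge is crossed by the next complete exchange, within $2M\le2J$ frames. The whole route takes at most $(1+\delta)r/b+2JB^2\le f$ frames.

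\emph{Transmissions.} At most $\ceil{f/M}\le B^{17}$ exchanges are started. A vertex is a sender in at most $2B^6$ blocks, each active in at most $6B\ceil{f/J}\le6B^5$ frames. It thus transmits in at most $12B^{11}\le B^{17}$ open slots.
\end{proof}

\section{Near-additive completion from a coloring}\label{sec:color}
The timetable was built from the graph, which the vertices do not know. We first let them construct it using a fixed exchange and a size bound, and then remove the size bound.

Put $\alpha=(1+\delta)^4$. A protocol has \emph{lag} $\Lambda$ if, from any initial placement of the records and for every integer $x\ge0$, it carries each record within $\alpha x+\Lambda$ slots to all vertices at distance at most $x$ from an initial holder.

\subsection{Constructing the timetables locally}
In the LOCAL model, neighbors exchange arbitrary messages in every round. The output of a vertex after $x$ rounds is determined by the identifiers and neighbor lists within distance $x$ of it. We use the following result. Its original statement has exactly $\nu$ vertices, and this form follows by adding isolated vertices.

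\begin{theorem}[{Rozho\v{n} and Ghaffari~\cite[Theorem~1.2]{RG20}}]\label{thm:RG}
There is a deterministic LOCAL algorithm that, given $\nu$ and run on a graph with distinct identifiers in $[\nu]$, takes $\polylog\nu$ rounds and partitions the vertices into $\chi=O(\log\nu)$ classes, each inducing components of diameter $O(\log\nu)$.
\end{theorem}

By~\eqref{eq:phase}, an efficient phase needs radius greater than $M$. Exploring that far by exchanges alone would take more than $M^2$ slots. We therefore use the timetables of each radius to explore for the next.

\begin{proposition}\label{prop:local}
Suppose that all vertices know $\nu\ge n$, a power of two $M\le2\nu$, and their own slots in a fixed exchange of length $M$. There is a deterministic protocol with lag $MB^a$, where $a$ is an absolute integer constant. If each vertex transmits at most once per exchange, then it transmits at most $2B^{17}(1+t/M)$ times in the first $t$ slots.
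\end{proposition}
\begin{proof}
\emph{Sweeps.} Let $r=2^iB^{21}$ with $0\le i\le\log M$. Put $T=\chi+\ceil{\chi/\delta}$ and $\lambda=Tr$. Let $V_1,\ldots,V_\chi$ be the classes that Theorem~\ref{thm:RG} produces on $G^{2T\lambda}$. For $s\in[T]$, define
\[
 X_s=\{v:\dist_G(v,V_g)=s\lambda\text{ for some }g\in[\chi]\}.
\]
A \emph{sweep of radius $r$} consists of $T$ phases of radius $r$. In the open slots of phase $s$, the vertices of $X_s$ listen and each component of $G-X_s$ follows its timetable from Theorem~\ref{thm:phase}. The reserved slots run the exchange on all of $G$. The hypothesis of that theorem holds for every component.

Take a path with at most $(T-\chi)r<\lambda$ edges. Along it, each function $\dist_G(\cdot,V_g)$ takes at most one value divisible by $\lambda$. The path therefore avoids $X_s$ in at least $T-\chi$ phases. In each of them, a record advances $r$ edges along the path or reaches its end. Thus one sweep carries every record a distance of $(T-\chi)r\ge r$.

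\emph{Local dependence.} Let $U$ be a component of $G-X_s$, and choose $g$ with $U\cap V_g\ne\varnothing$. The distance to $V_g$ changes by at most one along an edge and never equals $s\lambda$ on $U$. It is therefore less than $T\lambda$ throughout $U$. Assign to every vertex of $U$ a nearest vertex of $V_g$. Adjacent vertices receive images at distance at most $2T\lambda$, so all images lie in one component of $G^{2T\lambda}[V_g]$. Hence any two vertices of $U$ are at distance $O(T\lambda\log\nu)$ in $G$.

The class of a vertex depends on its surroundings to distance $T\lambda\polylog\nu$, and membership in $X_s$ depends on the classes within distance $T\lambda$. There is consequently an integer $A=T^2\polylog\nu\le B^{O(1)}$, independent of $r$, with the following property. The identifiers and neighbor lists within distance $Ar$ of a vertex determine its component in every phase, and so determine its part in the sweep.

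\emph{Setup.} One exchange tells every vertex its neighbors. From then on, treat each identifier with its neighbor list as an additional record. After $AB^{21}$ further exchanges, all vertices can execute the sweep of radius $B^{21}$. Repeating the sweep of radius $r$ a total of $2A$ times spreads the lists to distance $2Ar$, which determines the sweep of radius $2r$. After $\log M\le R$ doublings, the radius is $MB^{21}$. By~\eqref{eq:phase}, every phase has at most $2MB^{21}$ slots, so the setup takes $MB^{O(1)}$ slots.

\emph{Forwarding.} Now repeat the sweep of radius $r=MB^{21}$ indefinitely. Since $MB^{20}\le\delta r$, a phase has at most $(1+\delta)^3r$ slots. Since $T\le(1+\delta)(T-\chi)$, a sweep has at most $\alpha(T-\chi)r$ slots. Distance $x$ is therefore covered in $\alpha x$ slots plus the setup and at most one more sweep. This proves the lag bound.

The whole execution is a sequence of exchanges and phases. Each lasts at least $M$ slots and, under the last hypothesis, contains at most $2B^{17}$ transmissions by any vertex. This gives the transmission bound.
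\end{proof}

\subsection{Removing the size bound}
A vertex cannot tell when a guess for $n$ has become large enough, so the guesses must keep growing. We run each guess long enough to pay for the setup of the next one.

\begin{lemma}\label{lem:epochs}
Let $2\le\Lambda_0\le\Lambda_1\le\cdots$ be commonly known integers. Let $\mathcal P_0,\mathcal P_1,\ldots$ be protocols such that $\mathcal P_i$ has lag $\Lambda_i$ for all $i\ge i_0$, where $i_0$ need not be known. In epoch $i$, run $\mathcal P_i$ for $E_i=\ceil{2\Lambda_{i+1}/\delta}$ slots, keeping the records from earlier epochs and discarding their control data. Then every record reaches every vertex at distance $x$ from its source within
\[
 (1+\eps)x+O\Bigl(\delta^{-1}\sum_{i\le i_0}\Lambda_i\Bigr)
\]
slots.
\end{lemma}
\begin{proof}
Follow the record along a shortest path to the vertex. Unless it arrives, the first $y$ slots of an epoch $i\ge i_0$ advance it by at least $(y-\Lambda_i)/\alpha-1\ge(y-2\Lambda_i)/\alpha$ edges. Put $L=2\Lambda_{i_0}+\sum_{j<i_0}E_j$. If slot $t$ lies in an epoch $i\ge i_0$, then
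\[
 \sum_{j=i_0+1}^{i}2\Lambda_j\le\delta\sum_{j=i_0}^{i-1}E_j\le\delta t.
\]
By the end of slot $t$, the record has therefore arrived or advanced at least $((1-\delta)t-L)/\alpha$ edges. It arrives by slot $\ceil{(\alpha x+L)/(1-\delta)}$. Finally, $\delta\le1/10$ gives $\alpha\le1+5\delta\le(1+10\delta)(1-\delta)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $0<\eps\le1$. Suppose that every vertex knows its identifier, the number $C$, and its color in a distance-two coloring with palette $[C]$.
\begin{enumerate}
\item[(i)] A deterministic protocol delivers the record of every participant $s$ to every vertex $v$ within $(1+\eps)\dist_G(s,v)+C\beta_\eps(n)$ slots, without knowledge of $n$, $k$, $d$, or the topology. In particular, it completes M2M within
\[
 (1+\eps)d+C\beta_\eps(n)
\]
slots.
\item[(ii)] If the vertices also know a common bound $\nu\ge n$, a deterministic protocol achieves these deadlines with $\beta_\eps(\nu)$ in place of $\beta_\eps(n)$, and every vertex halts after at most $\beta_\eps(\nu)$ transmissions.
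\end{enumerate}
\end{theorem}
\begin{proof}
For any bound $\nu\ge n$, the vertices have a fixed exchange of length $\min\{C,\nu\}$ in which each transmits once. They use colors if $C\le\nu$ and identifiers otherwise.

\emph{Unknown size.} Put $\nu_i=2^{2^i}$, let $B_i$ be the corresponding value of $B$, and let $M_i$ be the least power of two that is at least $\min\{C,\nu_i\}$. Let $\mathcal P_i$ be the protocol of Proposition~\ref{prop:local} for $\nu_i$ and $M_i$, and set $\Lambda_i=M_iB_i^a$. When $\nu_i<n$, a vertex whose data do not permit the prescribed computation listens for the rest of the epoch. Such epochs can only copy records.

The first index $i_0$ with $\nu_{i_0}\ge n$ satisfies $\nu_{i_0}\le n^2$. For every $i\ge i_0$, the protocol $\mathcal P_i$ has lag $\Lambda_i$. The additive term in Lemma~\ref{lem:epochs} is $O((i_0+1)CB_{i_0}^a/\delta)$, which is at most $C\beta_\eps(n)$.

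\emph{Known size bound.} Keep $\nu$ fixed. Let $M_0$ be the least power of two that is at least $\min\{C,\nu\}$, and put $M_i=2^iM_0$ and $\Lambda_i=M_iB^a$. In epoch $i$, apply Proposition~\ref{prop:local} with the exchange padded to length $M_i$. All vertices halt after the first epoch with $M_i\ge\nu$. That epoch has $M_i\le2\nu$ and lasts more than $\alpha n+\Lambda_i$ slots, so it delivers every record to every vertex. Until it ends, the proof of Lemma~\ref{lem:epochs} applies with $i_0=0$ and gives the deadlines.

There are at most $R+1$ epochs. In epoch $i$, a vertex transmits at most $2B^{17}(1+E_i/M_i)\le B^{O(1)}$ times. The total is at most $\beta_\eps(\nu)$.
\end{proof}

No halting rule is asserted in part~(i), and halting in part~(ii) may come much later than completion.

A record crosses at most one edge per slot, so the coefficient of $d$ cannot be less than one. The standard tree argument for gossiping, see~\cite{GPX07}, shows that an additive term proportional to $C$ is also needed. It shows moreover that this term must grow with $n$.

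\begin{proposition}\label{prop:lower}
For every $C\ge7$ there are arbitrarily large trees with a distance-two coloring by $C$ colors on which, when all vertices participate, every protocol needs at least $2d+(C-6)\log n/\log C$ slots. This holds even for known topology.
\end{proposition}
\begin{proof}
Take the complete $(C-2)$-ary tree of depth $L$. Color it from the root, giving the children of each vertex distinct colors not used by that vertex or its parent. Here $d=2L$ and $n\le C^L$.

We claim that a vertex of height $i$ needs at least $(C-2)i$ slots to obtain all records of its subtree. For $i=0$ there is nothing to prove. For $i\ge1$, each child needs at least $(C-2)(i-1)$ slots to obtain the last record of its own subtree, and must pass that record on in a later slot. The parent receives at most one packet per slot, which proves the claim. The root therefore needs $(C-2)L=2d+(C-6)L$ slots.
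\end{proof}

\section{Known topology and degree bounds}\label{sec:other}
The coloring entered the argument only as a source of an exchange. In particular, the load of the tracks does not depend on the degree. Other inputs supply other exchanges, and with known topology the length can depend on the number of records instead of the degree. The next proof combines random sets of geometrically decreasing density~\cite{BGI92} with the simulated collision detection of Kowalski and Pelc~\cite{KP04}.

\begin{lemma}\label{lem:exchange}
Suppose that the topology is known. There is an integer $\Gamma=O(\log^5n)$ such that, for every integer $\kappa\ge1$, some deterministic protocol of $\kappa\Gamma$ slots is an exchange whenever $\min\{k,\Delta\}\le\kappa$.
\end{lemma}
\begin{proof}
Suppose first that $\Delta\le\kappa$. A random set $F$ of density $1/(\Delta+1)$ satisfies $F\cap N[v]=\{u\}$, for a given oriented edge $uv$, with probability at least $1/(e(\Delta+1))$. A union bound gives a fixed exchange of length $O(\Delta\log n)$. If $\Delta>\kappa$, we use the following protocol, which is correct when $k\le\kappa$.

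\emph{Clusters.} Apply Theorem~\ref{thm:RG} to $G^3$. For each component $X$ of a class, form the cluster $U=\bigcup_{v\in X}N[v]$. It induces a connected subgraph of $G$ with at least two vertices and diameter $O(\log n)$. Clusters of one class are disjoint and nonadjacent, and every edge lies in a cluster. We treat the $O(\log n)$ classes in turn and the clusters of a class in parallel. It suffices to give all vertices of $U$ all records initially present in $U$ within $O(\kappa\log^4n)$ slots.

\emph{Broadcasts.} For every $Y\subseteq U$ there is a sequence of $O(\log^2n)$ subsets of $Y$ with the following property: each $v\in U$ with a neighbor in $Y$ has a subset meeting $N[v]$ in exactly one vertex, different from $v$. Indeed, if $v$ has $x\ge1$ neighbors in $Y$, a random subset of density $p=2^{-j}\in(1/(4x),1/(2x)]$ works with probability at least $xp(1-p)^x\ge1/8$. Taking $O(\log n)$ subsets at each of $O(\log n)$ densities serves all $v$ with positive probability. Applying this to successive breadth-first layers lets a commonly known vertex broadcast to $U$ in $O(\log^3n)$ slots.

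\emph{Tests.} Suppose that some vertices of $U$ are marked. Run the sequence for $Y=U$. In every slot, all marked vertices transmit $1$ and the unmarked members of the current subset transmit $0$. In the slot guaranteed for it, an unmarked vertex receives $0$ exactly when it has no marked neighbor. If it does not receive $0$, it becomes marked at the end of the sequence. After $O(\log n)$ repetitions, every vertex of $U$ knows whether any vertex was marked initially.

\emph{Collection.} The vertices of $U$ maintain a common set $Q$ of records, initially empty. Binary search with $O(\log n)$ tests finds the least identifier of a vertex in $U$ holding a record outside $Q$, if one exists. That vertex broadcasts its aggregate, which is added to $Q$. One iteration takes $O(\log^4n)$ slots, and $\kappa\ge k$ iterations collect all records in $U$.
\end{proof}

\begin{theorem}\label{thm:known}
Let $0<\eps\le1$. If all vertices know the topology, a deterministic protocol completes M2M within $(1+\eps)d+\min\{k,\Delta\}\beta_\eps(n)$ slots. It needs no knowledge of the participant set, $k$, or $d$.
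\end{theorem}
\begin{proof}
Take $\nu=n$ and $M_i=\min\{2^i\Gamma,n\}$. As the exchange of length $M_i$, use the singletons if $M_i=n$ and Lemma~\ref{lem:exchange} with $\kappa=2^i$ otherwise. Let $\mathcal P_i$ repeat the phase of Theorem~\ref{thm:phase} with $H=G$ and $r=M_iB^{21}$. By~\eqref{eq:phase}, this phase has at most $(1+\delta)^3r\le2r$ slots. Hence $\mathcal P_i$ has lag $\Lambda_i=2M_iB^{21}$ whenever $2^i\ge\min\{k,\Delta\}$. The sum of the $\Lambda_i$ up to the first such index is at most $8\min\{k,\Delta\}\Gamma B^{21}$. Apply Lemma~\ref{lem:epochs}.
\end{proof}

On a star with $k$ participating leaves, the center must receive $k$ separate packets. The factor $\min\{k,\Delta\}$ is therefore necessary in the worst case. Finally, a size bound and a degree bound can replace both the coloring and the topology.

\begin{corollary}\label{cor:degree}
Let $0<\eps\le1$, and suppose that the vertices know their identifiers, $n$, and a common bound $\Delta_0\ge\Delta$. Then M2M can be completed deterministically within $(1+\eps)d+\Delta_0^2\beta_\eps(n)$ slots. Given also $0<\eta<1$ and private random coins, it can be completed within $(1+\eps)d+\Delta_0\beta_\eps(n)\log(2/\eta)$ slots with probability at least $1-\eta$.
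\end{corollary}
\begin{proof}
There is a family of $O(\Delta_0^2\log n)$ subsets of $[n]$ such that, for every $Z\subseteq[n]$ with $|Z|\le\Delta_0+1$ and every $z\in Z$, some member meets $Z$ exactly in $z$; see~\cite{CMS01} and~\cite[Lemma~5.2]{Xin26}. Taking $Z=N[v]$ shows that it is a fixed exchange.

For the randomized bound, let each vertex join each of $\ceil{e(\Delta_0+1)\ln(n^2/\eta)}$ sets independently with probability $1/(\Delta_0+1)$. These choices are made once. A given oriented edge is served by no set with probability at most $\eta/n^2$, so the sets form a fixed exchange with probability at least $1-\eta$.

In either case, use the singletons instead if the length exceeds $n$. Pad the length to a power of two and apply Proposition~\ref{prop:local} with $\nu=n$, noting that $\alpha\le1+\eps$.
\end{proof}

\section{Conclusion}
With unrestricted packets and local computation, a distance-two coloring lets all records travel at nearly one edge per slot after an additive delay of $C\polylog n$. For fixed accuracy, this delay is optimal in the worst case up to a polylogarithmic factor. A polynomial bound on the network size also reduces the transmissions of each vertex to a polylogarithmic number. With known topology, the smaller of the degree and the number of participants replaces $C$.

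The remaining gap lies in the additive term, whose logarithmic exponent is large and grows as $\eps$ decreases. It is open whether $O(d+C\log n)$ slots suffice from a coloring alone, and whether the transmission bound can be obtained without any knowledge of $n$.

\end{document}
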